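\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Optimal Beliefs in Decision-Making Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies a cascade of $N$ selfish agents who test a binary hypothesis, each using a personal belief in place of the true prior. The goal is to choose the beliefs that minimize the Bayes risk of the last agent. Earlier work gave a necessary condition for two agents and numerical optima for two and three. We determine the global minimum over all $N$ beliefs, in closed form up to a factor $1+o(1)$ and uniformly in $N$, when the private signals are weak or the prior is lopsided. The result covers symmetric log-concave log-likelihood ratios, subject to a tail condition in the lopsided case. The minimum is attained, to the same accuracy, by giving every agent one open-minded belief: its cost-weighted odds are the square root of the true cost-weighted odds. This belief depends on neither the number of agents nor the noise level.

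For Gaussian noise of fixed variance, the square-root belief is within a constant factor of optimal for all priors and all $N$, whereas the true prior can lose an unbounded factor. To detect a rare hypothesis, the optimal team needs only about the fourth root of the number of agents required by a team that knows the prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

In sequential social learning, each agent combines a private signal with the decisions of those who acted earlier. A decision that is best for its maker may tell later agents very little. With boundedly informative signals this leads to herding on a wrong action \cite{Banerjee1992,BHW1992}. With unbounded signals the agents eventually act correctly \cite{SmithS2000}, but they may take very long to do so \cite{HMT2018,RosenbergV2019}.

Several remedies have been studied. A planner may prescribe contrarian behavior \cite{SST2021}, some agents may act on their signals alone \cite{PRSS2020}, or agents may underrate the signals of others \cite{ABMPT}. Limits on what disclosure and transfers can achieve are established in \cite{BHJ2026}. Rhim and Goyal \cite{RhimG2013} and Seo, Raman, Rhim, Goyal, and Varshney \cite{SRRGV2019} considered a different instrument: the agents remain selfish and Bayesian, but each holds a \emph{belief} that need not equal the true prior. The main theorem of \cite{SRRGV2019}, Thm.~4 there, is a necessary condition on the beliefs that minimize the last agent's Bayes risk when there are two agents. For Gaussian noise it rules out the true prior unless the prior exactly balances the costs. Computations for two and three equally noisy agents indicate that predecessors should be \emph{open-minded}, that is, should overweight the less likely hypothesis. These results leave open how open-minded a team of arbitrary size should be, and how much it gains. The many-agent problem was later solved for star networks at the level of the risk exponent, where a belief independent of the prior is optimal \cite{SRV2021}. In the cascades considered here the risk exponent is zero for all beliefs, so a finer analysis is required.

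This paper replaces the two-agent necessary condition by an asymptotically sharp global solution for any number of identically noisy agents. The minimum risk equals, up to a factor $1+o(1)$, that of an idealized sequential probability ratio test \cite{Wald1945} whose boundaries are a prescribed distance apart. The number of agents fixes this distance, and to first order the beliefs can only move the starting point of the test. The best starting point is half the true log-odds. The main difficulty is the converse, which must cover arbitrary lists of beliefs. When beliefs differ, the agents disagree about the public information and their posteriors are not martingales.

We also show that the square-root belief is the limit of the best common belief at every fixed prior, and we compute its gain over the true prior. Finally, for every $N\ge2$ and arbitrary, possibly nonidentical, Gaussian noise levels, we prove that the true prior is suboptimal for all but finitely many priors.

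Sec.~\ref{sec:problem} sets up the model and Sec.~\ref{sec:update} develops the required properties of the belief update. Sec.~\ref{sec:optimal} states the square-root law, Sec.~\ref{sec:gauss} applies it to Gaussian likelihoods, and Sec.~\ref{sec:conclusion} closes with open questions. The longer proofs are in the appendices.

\section{Problem Description}\label{sec:problem}

We use the model of \cite{SRRGV2019}. The hypothesis $H\in\{0,1\}$ has prior $\Prob[H=0]=p_0\in(0,1)$. Agent $n$ sees a private signal $Y_n$ and the decisions $\wh H_1,\dots,\wh H_{n-1}$, and announces $\wh H_n\in\{0,1\}$. The signals are independent given $H$ and, except in Thm.~\ref{thm:finite}, identically distributed. A false alarm costs $c_{10}>0$ and a missed detection costs $c_{01}>0$. Agent $n$ takes the prior to be $q_n\in(0,1)$, assumes that all agents share her belief and her likelihoods, and minimizes the Bayes risk as she perceives it.

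The true Bayes risk of the last agent is
\begin{equation*}
R_N(q_1,\dots,q_N)=w_0a+w_1b,\qquad w_0=c_{10}p_0,\quad w_1=c_{01}(1-p_0),
\end{equation*}
where $a=\Prob[\wh H_N=1\mid H=0]$ and $b=\Prob[\wh H_N=0\mid H=1]$. Let $R_N^*$ be its infimum over $(0,1)^N$, and write $R_N(q)$ for $R_N(q,\dots,q)$. The cost-weighted log-odds of the prior and of the beliefs are
\begin{equation*}
x=\log\frac{w_0}{w_1},\qquad y_n=\log\frac{c_{10}q_n}{c_{01}(1-q_n)}.
\end{equation*}

Let $L$ be the log-likelihood ratio of a private signal in favor of $H=1$. We assume throughout that, given $H=h$, it has a density $f_h$ that is \emph{positive and log-concave} on $\mathbb R$, and that the problem is \emph{symmetric}: $f_0(t)=f_1(-t)$. As for any log-likelihood ratio, $f_1(t)=e^tf_0(t)$. Additive Gaussian noise satisfies these assumptions.

\subsection{Probability Reweighting}

\begin{defn}
The \emph{square-root belief} is the belief whose cost-weighted log-odds are $x/2$, namely
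\begin{equation*}
q^\circ=\frac{\sqrt{c_{01}p_0}}{\sqrt{c_{01}p_0}+\sqrt{c_{10}(1-p_0)}}.
\end{equation*}
\end{defn}

It lies between $p_0$ and the balanced prior $c_{01}/(c_{01}+c_{10})$, so it is open-minded. As a function of $p_0$ it belongs to the linear-in-log-odds family used to describe human probability weighting \cite{Karmarkar1978,GonzalezW1999}, with slope $1/2$. A link between optimal beliefs and such weighting was proposed in \cite{SRRGV2019} on the basis of numerical fits.

\subsection{Notations}

We write $\Prob_h$ and $\E_h$ for probability and expectation given $H=h$, and set $F_h(t)=\Prob_h[L\le t]$ and $G_h=1-F_h$. The hazard rate
\begin{equation*}
\eta(t)=f_1(t)/G_1(t)
\end{equation*}
is nondecreasing because $f_1$ is log-concave. The total variation distance between the two signal laws is $\kappa=F_0(0)-F_1(0)=\max_t\,(F_0(t)-F_1(t))$. We put $w_{\min}=\min(w_0,w_1)$, $w_{\max}=\max(w_0,w_1)$, and $u_+=\max(u,0)$. The relation $u\sim v$ means $u/v\to1$. \emph{Reflection} refers to exchanging the labels $0$ and $1$, which changes the sign of all log-odds.

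\section{Belief Update and Sequential Decision Making}\label{sec:update}

\subsection{A Single Update}

Call an agent's perceived cost-weighted log-odds of $H=0$, given the decisions so far, her \emph{state}. Agent $n$ starts in state $y_n$, and on her turn she declares $1$ exactly when her private log-likelihood ratio exceeds her state. Define
\begin{equation*}
D(t)=\log\frac{F_0(t)}{F_1(t)},\qquad T(t)=t+D(t),\qquad \rho(t)=T(-t).
\end{equation*}
By symmetry, $G_1(t)/G_0(t)=e^{D(-t)}=e^{t+\rho(t)}$. An agent in state $z$ believes that the agent now acting uses the threshold $z$. Bayes' rule therefore gives the recursion of \cite[Thm.~1]{SRRGV2019}: a decision $d\in\{0,1\}$ moves her state to $T_d(z)$, where
\begin{equation*}
T_0(z)=T(z)=z+D(z),\qquad T_1(z)=-\rho(z)=z-D(-z).
\end{equation*}
The size of the team will enter our results through the sequence
\begin{equation}\label{eq:s}
s_0=0,\qquad s_{n+1}=T(s_n),\qquad \eps_n=e^{-s_n}.
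\end{equation}
Thus $s_n$ is the log-likelihood ratio conveyed by $n$ unanimous agents who start from even odds. Its growth is studied in \cite{HMT2018}.

In the next lemma, the positivity of $T$ is the overturning principle \cite{SmithS2000}. Its monotonicity under log-concavity is due to \cite{SST2021}, and the Gaussian case is \cite[Cor.~1]{SRRGV2019}.

\begin{lemma}\label{lem:basic}
The function $D$ is positive and decreasing, $T$ is positive and nondecreasing, and $s_n\uparrow\infty$. For $t\ge0$ and integers $0\le k\le n$ and $m\ge1$,
\begin{gather}
\rho(t)\le\frac1{\eta(t)},\qquad D(t)\le\frac2{\eta(t)},\qquad (n+1)D(s_n)\le\frac4{\eta(s_n/2)},\label{eq:small}\\
s_n-s_k\le\frac8{\eta(s_k/2)}\log\frac{n+1}{k+1},\label{eq:slow}\\
e^tG_0(t)\le G_1(t)\le\frac{D(t)}{1-e^{-t-\rho(t)}},\label{eq:tail}\\
\frac{1-e^{-t}}{1-e^{-T^m(t)}}\le\prod_{j=0}^{m-1}F_0(T^j(t))\le\frac{1-e^{-t-\rho(t)}}{1-e^{-T^m(t)}},\label{eq:run}\\
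\frac1{2+32\eta(0)}\le\kappa\le s_1\le\frac1{\eta(0)}.\label{eq:kappa}
\end{gather}
\end{lemma}

\begin{IEEEproof}
We have $e^{D(t)}=\E_1[e^{-L}\mid L\le t]$, which decreases strictly to $1$, and $e^{T(t)}=\E_1[e^{t-L}\mid L\le t]>1$. The conditional density of $t-L$ is proportional to $f_1(t-u)$ on $u>0$. For $t'>t$, log-concavity makes $f_1(t'-u)/f_1(t-u)$ nondecreasing in $u$, so $T(t')\ge T(t)$. Since $T$ is continuous and $T(t)>t$, we get $s_n\uparrow\infty$.

Next, $e^{-\rho(t)}=\E_1[e^{-(L-t)}\mid L>t]$. Jensen's inequality and the monotonicity of $\eta$ give $\rho(t)\le\E_1[L-t\mid L>t]\le1/\eta(t)$. Also,
\begin{equation*}
-D'(t)=\frac{f_1(t)}{F_1(t)}\bigl(1-e^{-T(t)}\bigr),\qquad
D(t)\le e^{D(t)}-1=\frac{G_1(t)}{F_1(t)}\bigl(1-e^{-t-\rho(t)}\bigr).
\end{equation*}
For $t\ge0$ we have $t+\rho(t)\le2T(t)$, and hence $-D'\ge\eta D/2$. Since $-D'=1-T'\le1$, this gives $D\le2/\eta$. Integrating $(1/D)'\ge\eta/(2D)$ over $[s_j,s_{j+1}]$, an interval of length $D(s_j)$, gives $1/D(s_{j+1})\ge1/D(s_j)+\eta(s_j)/2$. Therefore $1/D(s_n)\ge(n-j+1)\eta(s_j)/2$ for $j\le n$. Take $j=\lceil n/2\rceil$; the increments of $(s_n)$ decrease, so $s_j\ge s_n/2$, and \eqref{eq:small} follows. Summing $D(s_j)\le8/((j+2)\eta(s_k/2))$ over $k\le j<n$ gives \eqref{eq:slow}.

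Inequality \eqref{eq:tail} follows from $G_1/G_0=e^{t+\rho}$ and $G_1-G_0=F_0(1-e^{-D})\le D$. Solving $F_0e^{-D}+(1-F_0)e^{t+\rho}=F_1+G_1=1$ for $F_0$ yields
\begin{equation*}
-\log F_0(t)=\int_{t+\rho(t)}^{T(t)+\rho(t)}\frac{du}{e^u-1}.
\end{equation*}
The integrand decreases and $0<\rho(T^j(t))\le\rho(t)$. Thus minus the logarithm of the product in \eqref{eq:run} lies between the integrals over $[t+\rho(t),T^m(t)+\rho(t)]$ and over $[t,T^m(t)]$. This implies \eqref{eq:run}.

Finally, $\kappa\le D(0)=s_1=\rho(0)\le1/\eta(0)$. For $u\ge0$, log-concavity gives $f_0(0)^2\ge f_0(u)f_0(-u)\ge f_0(u)^2$, so $f_0(u)\le f_0(0)\le\eta(0)$. Hence
\begin{equation*}
1-2G_0(0)=\kappa=\int_0^\infty(e^u-1)f_0(u)\,du\ge\int_0^\infty uf_0(u)\,du\ge\frac{G_0(0)^2}{2\eta(0)}.
\end{equation*}
Either $\kappa\ge1/2$ or $G_0(0)\ge1/4$, and \eqref{eq:kappa} follows.
\end{IEEEproof}

\subsection{Agents with Different Beliefs}

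A decision $0$ makes every state positive, and a decision $1$ makes every state negative. This limits the information that later decisions can carry, whatever the beliefs are. For a history $g$ of decisions, let $a_g$ and $b_g$ be the last agent's false alarm and missed detection probabilities conditioned on $g$.

\begin{lemma}\label{lem:sandwich}
For arbitrary beliefs $q_1,\dots,q_N$:
\begin{enumerate}
\item if $g$ ends in $1$, then $a_g\ge\eps_N(1-b_g)$;
\item if $g$ ends in $0$, then $b_g\ge\eps_N(1-a_g)$;
\item if $g$ ends in $01$, then $b_g\ge e^{-s_1}\eps_N(1-a_g)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\mathbf d$ be a list of the $m$ remaining decisions, and let $T_{\mathbf d}$ be the corresponding composition of updates. The true log-likelihood ratio $\Lambda=\log(\Prob_0[\mathbf d\mid g]/\Prob_1[\mathbf d\mid g])$ is the sum of the terms $T_{d_j}(t_j)-t_j$, where $t_j$ is the state of the agent who makes decision $d_j$. Both maps $T_d(z)$ are nondecreasing and both maps $T_d(z)-z$ are decreasing. Suppose that all states after $g$ are at most $z$. Then each $t_j$ is at most the corresponding point of the trajectory started at $z$, and telescoping gives $\Lambda\ge T_{\mathbf d}(z)-z$. Likewise, if all states are at least $z$, then $\Lambda\le T_{\mathbf d}(z)-z$. Note also that $|T_d(z)|\le T(|z|)$.

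If $g$ ends in $1$, all states are negative, so $\Lambda\ge T_{\mathbf d}(0)\ge-s_N$. Summing over the continuations for which $\wh H_N=1$ proves the first claim, and reflection gives the second. If $g$ ends in $01$, all states are at least $T_1(0)=-s_1$, so $\Lambda\le s_{m+1}+s_1\le s_N+s_1$. Summing over the continuations for which $\wh H_N=0$ proves the third.
\end{IEEEproof}

\subsection{Agents with a Common Belief}

Suppose that all agents start in state $y$. Denote the error probabilities of agent $N$ by $a_N(y)$ and $b_N(y)=a_N(-y)$, and set
\begin{equation*}
r_N(y)=\frac{e^ya_N(y)+b_N(y)}{1+e^y}.
\end{equation*}
For $s>0$ and $|v|\le s$, define
\begin{equation*}
\alpha_s(v)=\frac{e^{-s}(e^{-v}-e^{-s})}{1-e^{-2s}}.
\end{equation*}
The numbers $\alpha_s(v)$ and $\alpha_s(-v)$ are Wald's error probabilities \cite{Wald1945} for a sequential test that starts at log-odds $v$ and stops at $\pm s$ without overshoot.

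\begin{lemma}\label{lem:common}
Consider signal laws with $\eta(0)\ge\eta_0>0$.
\begin{enumerate}
\item There is a constant $C$, depending only on $\eta_0$, such that $r_N(y)\le C\eps_N$ for all $N\ge1$ and all $y$.
\item Along any sequence of laws and team sizes for which either $\eta(0)\to\infty$, or $s_N\to\infty$ and $\eta(s_N/3)\to\infty$, we have $\sup_yr_N(y)\le(1+o(1))\,\eps_N/(1+\eps_N)$.
\item If, along such a sequence, $s_N$ is bounded away from zero, $y$ is bounded, and $|y|\le s_N$, then $a_N(y)=\alpha_{s_N}(y)+o(\eps_N)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See App.~\ref{app:common}.
\end{IEEEproof}

\section{Optimal Belief}\label{sec:optimal}

The risk of Wald's test with the best starting point is
\begin{equation}\label{eq:W}
W(s)=\min_{|v|\le s}\bigl[w_0\alpha_s(v)+w_1\alpha_s(-v)\bigr]
=w_{\min}-\frac{\bigl(\sqrt{w_{\min}}-e^{-s}\sqrt{w_{\max}}\bigr)_+^2}{1-e^{-2s}}.
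\end{equation}
Indeed, the objective depends on $v$ only through $w_0e^{-v}+w_1e^v$, so the minimizer is the point of $[-s,s]$ nearest to $x/2$. Our main theorem says that $N$ freely chosen beliefs can do no better than this.

\begin{theorem}\label{thm:main}
Consider any sequence of problems in which the signal law, the prior, the costs, and the number of agents $N\ge1$ may all vary. Suppose that one of the following holds:
\begin{enumerate}
\item (weak signals) $\eta(0)\to\infty$;
\item (lopsided prior) $|x|\to\infty$, $\eta(|x|/8)\to\infty$, and $\eta(0)$ is bounded away from zero.
\end{enumerate}
Then, with $s_N$ and $\eps_N$ as in \eqref{eq:s},
\begin{equation}\label{eq:main}
R_N^*\ \sim\ R_N(q^\circ)\ \sim\ W(s_N)=w_{\min}-\frac{\bigl(\sqrt{w_{\min}}-\eps_N\sqrt{w_{\max}}\bigr)_+^2}{1-\eps_N^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See App.~\ref{app:main}.
\end{IEEEproof}

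No condition is placed on $N$, so \eqref{eq:main} is uniform in the size of the team. For weak signals it is also uniform in the prior. There is a threshold at $s_N=|x|/2$. Below it, no beliefs improve to first order on the risk $w_{\min}$ of ignoring all observations. Far above it, the minimum risk is approximately $2\sqrt{w_0w_1}\,\eps_N$.

The idea of the converse is as follows. After the first disagreement, Lem.~\ref{lem:sandwich} caps the evidence that can still be collected. Before it, the beliefs can raise the thresholds at will but cannot lower them below the sequence \eqref{eq:s}. A Neyman--Pearson argument shows that the best use of this freedom is nearly equivalent to shifting a common starting point.

We next hold the signal law fixed and allow every prior.

\begin{theorem}\label{thm:fixed}
Fix a signal law with $\eta(t)\to\infty$ as $t\to\infty$.
\begin{enumerate}
\item There is a constant $C$ such that $R_N(q^\circ)\le CR_N^*$ for all $N$, all priors, and all costs.
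\item For a fixed prior and fixed costs, the minimizers of $q\mapsto R_N(q)$ exist for large $N$ and converge to $q^\circ$. Moreover,
\begin{equation*}
\lim_{N\to\infty}\frac{R_N(p_0)}{R_N(q^\circ)}=\frac{w_0+w_1}{2\sqrt{w_0w_1}}=\cosh\frac x2.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Thm.~\ref{thm:main}, there is an $X$ such that $R_N(q^\circ)\le2R_N^*$ for all $N$ whenever $|x|>X$. For $|x|\le X$, part 1 of Lem.~\ref{lem:common} gives $R_N(q^\circ)\le C'w_{\min}\eps_N$. For arbitrary beliefs, Lem.~\ref{lem:sandwich} gives $a_g+b_g\ge\eps_N$ for both histories $g$ of length one. Since
\begin{equation}\label{eq:overlap}
\sum_{d\in\{0,1\}}\min_h\Prob_h[\wh H_1=d]=F_1(y_1)+G_0(y_1)\ge1-\kappa,
\end{equation}
we obtain $R_N^*\ge(1-\kappa)w_{\min}\eps_N$. This proves the first part.

By part 3 of Lem.~\ref{lem:common}, the risk of the common initial state $y$, divided by $\eps_N$, converges to $w_0e^{-y}+w_1e^y$ uniformly on bounded sets. Taking $y=x$ and $y=x/2$ gives the stated ratio. The limit function has the unique minimizer $x/2$, so it remains to exclude large $|y|$. Run two common-belief cascades on the same signals. If their states are ordered, they remain so: either both make the same decision, or the lower one declares $1$ and becomes negative while the higher one declares $0$ and becomes positive. Thus $a_N$ is nonincreasing and $b_N$ is nondecreasing. For $|y|\ge Y$ the risk is therefore at least $w_{\min}b_N(Y)\sim w_{\min}e^Y\eps_N$. For a large fixed $Y$, this eventually exceeds the risk at $x/2$.
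\end{IEEEproof}

For example, with equal costs and $p_0=0.01$, a long cascade that knows the prior has about five times the risk of one that holds the belief $q^\circ\approx0.091$.

Some condition on the tail is necessary. For $f_1(t)\propto e^{t/2-|t|}$ we have $\eta(t)=1/2$ on $t\ge0$. With $N=1$ and $x\to\infty$, the ratio $R_1(q^\circ)/R_1^*$ is at least $e^xG_0(x/2)$, which grows like $e^{x/4}$.

\section{Gaussian Likelihoods}\label{sec:gauss}

Let $Y_n=H+Z_n$, where the $Z_n$ are independent Gaussian variables with mean zero and variance $\sigma^2$. With $\phi$ the standard Gaussian density and $Q$ its upper tail,
\begin{equation*}
\eta(t)=\sigma\,\frac{\phi(\sigma t-\frac1{2\sigma})}{Q(\sigma t-\frac1{2\sigma})}.
\end{equation*}
The ratio $\phi(u)/Q(u)$ is increasing and exceeds $u$. Hence $\eta(0)$ increases to infinity with $\sigma$, and $\eta(t)>\sigma^2t-1/2$. Thm.~\ref{thm:fixed} therefore applies for every $\sigma$, and Thm.~\ref{thm:main} takes the following form.

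\begin{corollary}
Fix $\sigma_0>0$. As $\sigma+|x|\to\infty$ with $\sigma\ge\sigma_0$, both $R_N^*/W(s_N)$ and $R_N(q^\circ)/R_N^*$ tend to $1$, uniformly in $N$.
\end{corollary}

The gain can also be measured in agents. For signals with means $\pm1$ and variance $\tau^2$ and an even prior, \cite[Thm.~4]{HMT2018} states that the public log-likelihood ratio of the true hypothesis at time $n$ is almost surely asymptotic to $(2\sqrt2/\tau)\sqrt{\log n}$. In our normalization $\tau=2\sigma$. By \eqref{eq:run}, all decisions are correct with positive probability, so
\begin{equation}\label{eq:sN}
s_N\sim\sqrt{2\log N}/\sigma\qquad(N\to\infty).
\end{equation}

\begin{corollary}
Fix $\sigma>0$ and $\gamma\in(0,1)$. Let $N^*$, $N^\circ$, and $N^{\rm true}$ be the least $N$ for which $R_N^*$, $R_N(q^\circ)$, and $R_N(p_0)$, respectively, are at most $\gamma w_{\min}$. As $|x|\to\infty$,
\begin{equation*}
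\log N^*\sim\log N^\circ\sim\frac{\sigma^2x^2}8,\qquad \log N^{\rm true}\sim\frac{\sigma^2x^2}2.
\end{equation*}
In particular, $N^*=(N^{\rm true})^{1/4+o(1)}$.
\end{corollary}

\begin{IEEEproof}
Let $x\to+\infty$. We have $W(s)=w_1$ for $s\le x/2$, and $W(s)\le\gamma w_1/2$ once $s-x/2$ exceeds a constant. The increments of $(s_n)$ are bounded, so Thm.~\ref{thm:main} shows that $s_{N^*}$ and $s_{N^\circ}$ equal $x/2+O(1)$.

For the true prior, $R_N(p_0)=(w_0+w_1)r_N(x)\le2Cw_1e^{x-s_N}$ by Lem.~\ref{lem:common}. Let $M$ be the largest index with $s_M\le x$. For $N\le M$, the all-zero history gives $R_N(p_0)\ge w_1(1-MG_1(x))$, and $MG_1(x)\le MD(s_M)/(1-e^{-x})\to0$ by \eqref{eq:tail} and \eqref{eq:small}. Thus $s_{N^{\rm true}}=x+O(1)$. Now apply \eqref{eq:sN}.
\end{IEEEproof}

The preceding results concern relative errors. For each fixed team size there is also an exact statement, which allows different noise levels. Its proof extends the differentiation used for \cite[Thm.~4]{SRRGV2019}.

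\begin{theorem}\label{thm:finite}
Fix $N\ge2$, the costs, and Gaussian noise variances $\sigma_1^2,\dots,\sigma_N^2>0$. Then $R_N^*<R_N(p_0)$ for all but finitely many $p_0\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
Each agent now updates with the maps $T_0,T_1$ of her own signal law. Let $a^d,b^d$ be the final error probabilities given $\wh H_1=d$. They do not depend on $y_1$. With $f_0$ the first agent's density,
\begin{equation}\label{eq:foc}
\frac{\partial R_N}{\partial y_1}=f_0(y_1)\bigl[w_1e^{y_1}(b^0-b^1)-w_0(a^1-a^0)\bigr].
\end{equation}
At $y_1=\dots=y_N=x$ this equals $w_0f_0(x)\Delta(x)$, where $\Delta=(a^0+b^0)-(a^1+b^1)$ is an odd real-analytic function of $x$.

Let $x\to\infty$. After a first decision $0$, everyone declares $0$ with probability tending to one under both hypotheses, so $a^0+b^0\to1$. After a first decision $1$, all states tend to $0$ by \eqref{eq:small}. Hence $a^1+b^1$ tends to the sum $a+b$ for the cascade of agents $2,\dots,N$ with zero initial states. This sum is less than $1$. Indeed, $T_0$ and $T_1$ are nondecreasing and $T_1<T_0$, so by induction each threshold is a nonincreasing function of the earlier signals. The last threshold is thus stochastically smaller under $H=1$ than under $H=0$, and $G_1>G_0$ gives $1-b>a$.

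It follows that $\Delta(x)\ne0$ for large $|x|$. By analyticity, $\Delta$ has finitely many zeros.
\end{IEEEproof}

Formula \eqref{eq:foc} also shows that $N\to\infty$ alone cannot replace the hypotheses of Thm.~\ref{thm:main}. Fix a common variance, and give agents $2,\dots,N$ the initial state $y=x/2$. By Lem.~\ref{lem:common}, $(a^0,a^1,b^0,b^1)/\eps_N$ tends to $(e^{-T(y)},e^{\rho(y)},e^{T(y)},e^{-\rho(y)})$. The limit of $R_N/\eps_N$ then has the unique minimizer $y_1=y+\rho(y)-D(y)$. For large fixed $x$ this differs from $y$, since $\rho(y)\sim1/(\sigma^2y)$ while $D(y)$ has Gaussian decay.

\section{Conclusion}\label{sec:conclusion}

We found the minimum Bayes risk of a cascade over all lists of beliefs, to first order and uniformly in its length, for weak signals and for lopsided priors. Halving every agent's log-odds attains it. In these regimes, giving different agents different beliefs brings no first-order gain; this includes making the last agent closed-minded, as in the small-team optima computed in \cite{SRRGV2019}.

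Our results identify an asymptotically optimal list of beliefs and do not describe the exact minimizer. When both the signal law and the prior are fixed, they determine the unrestricted minimum only up to a constant factor. Finding that constant remains open, as does extending the square-root law to asymmetric or nonidentical signals.

\appendices

\section{Proof of Lemma \ref{lem:common}}\label{app:common}

We count runs of equal decisions, an idea used in \cite[Prop.~7]{HMT2018} and \cite{RosenbergV2019}. Extend the cascade to infinitely many agents with the same belief, and let $z_m$ be the common state after $m$ decisions. Give $H=0$ the probability $e^y/(1+e^y)$. Under this law, $z_m$ is the true posterior log-odds, and $\wh H_m=0$ exactly when $z_m>0$. Hence
\begin{equation*}
r_m:=r_m(y)=\Prob[\wh H_m\ne H]=\E\frac1{1+e^{|z_m|}}\le\frac12.
\end{equation*}
The sequence $r_m$ is nonincreasing, since each agent minimizes her error probability under this law and could copy her predecessor.

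Call $j$ a \emph{reversal} if $\wh H_j\ne\wh H_{j-1}$. Fix $n\ge1$. Given $z_n=z>0$ and $H=0$, a later decision $1$ has probability at most $e^{-z}$ by \eqref{eq:run}. So, given $z_n$, the probability that one of $\wh H_n,\wh H_{n+1},\dots$ is wrong is at most $2/(1+e^{|z_n|})$. Unconditionally it is at most $2r_n$. Next, given $H$ and any history ending in a correct decision, all later decisions are correct with probability at least
\begin{equation*}
\prod_{j\ge0}F_0(s_j)\ge F_0(0)(1-e^{-s_1})=\kappa.
\end{equation*}
The expected number of maximal blocks of wrong decisions in $\wh H_n,\wh H_{n+1},\dots$ is therefore at most $2r_n/\kappa$. The expected number of reversals after time $n$ is at most $4r_n/\kappa$.

Let $N\ge2$, $\gamma\in(0,1)$, $n=\lceil N/2\rceil$, and $k=\lfloor\gamma\kappa N/16\rfloor$. For $n+k\le m\le N$, the absence of reversals in $(m-k,m]$ implies $|z_m|\ge s_k$. Thus
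\begin{equation*}
r_N\le r_m\le\frac1{1+e^{s_k}}+\Prob[\text{there is a reversal in }(m-k,m]].
\end{equation*}
There are at least $N/4$ such $m$, and each reversal lies in at most $k$ of these windows. Averaging over $m$ gives $r_N\le1/(1+e^{s_k})+\gamma r_n$. Put $K_N=(1+e^{s_N})\sup_yr_N(y)$. Since $e^{s_N-s_n}\le2^{8/\eta_0}$ by \eqref{eq:slow},
\begin{equation}\label{eq:K}
K_N\le e^{s_N-s_k}+\gamma\,2^{8/\eta_0}K_n.
\end{equation}
Moreover, $(N+1)/(k+1)\le32/(\gamma\kappa)$, so \eqref{eq:slow} and \eqref{eq:kappa} give
\begin{equation}\label{eq:gap}
s_N-s_k\le\frac8\ell\log\frac{32(2+32\ell)}\gamma,\qquad \ell=\eta(s_k/2)\ge\eta(0).
\end{equation}
For fixed $\gamma$, the right side is bounded on $\ell\ge\eta_0$ and tends to zero as $\ell\to\infty$.

Choosing $\gamma=2^{-1-8/\eta_0}$ gives $K_N\le C'+K_n/2$. As $K_1\le e^{1/\eta_0}$, induction bounds $K_N$ and proves part 1. In part 2, fix any $\gamma$. Since $s_N-s_k$ is bounded, either hypothesis forces $\ell\to\infty$. Then \eqref{eq:K} and \eqref{eq:gap} give $K_N\le1+o(1)+O(\gamma)$, and $\gamma$ is arbitrary. The value $N=1$ can recur only when $\eta(0)\to\infty$, in which case $K_1\le e^{s_1}\to1$.

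For part 3, write $a,b,\eps$ for $a_N(y),b_N(y),\eps_N$. A complete history has log-likelihood ratio $z_N-y$ in favor of $H=0$, and $|z_N|\le T^N(|y|)\le s_{2N}=s_N+o(1)$ by \eqref{eq:slow}. Summing over the histories that end in $1$, and over those that end in $0$, gives
\begin{equation*}
e^ya+\eps b\ge\eps-o(\eps),\qquad \eps e^ya+b\ge\eps e^y-o(\eps).
\end{equation*}
By part 2, the left sides sum to at most $\eps(1+e^y)+o(\eps)$. Both inequalities are therefore equalities up to $o(\eps)$. Solving for $a$, with $1-\eps^2$ bounded away from zero, proves the claim.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By reflection and scaling, assume that $x\ge0$ and $w_1=1$. After passing to subsequences, it suffices to treat two cases:
\begin{itemize}
\item \emph{Case I:} $x\to\infty$, $\eta(x/8)\to\infty$, and $\eta(0)\ge\eta_0>0$;
\item \emph{Case II:} $\eta(0)\to\infty$ and $x\le X$ for a constant $X$.
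\end{itemize}
In each case we show that $R_N^*\ge(1-o(1))W(s_N)$ and $R_N(q^\circ)\le(1+o(1))W(s_N)$. Inequalities are asserted sufficiently far along the sequence, and all error terms are uniform in the beliefs. Recall that the increments of $(s_n)$ are at most $s_1\le1/\eta(0)$.

Two properties of \eqref{eq:W} will be used. In Case I, uniformly in $s$,
\begin{equation}\label{eq:Psi}
W(s)\sim\Psi(u),\qquad u=e^{x/2-s},\qquad \Psi(u)=1-(1-u)_+^2=\min_{0<k\le1}\Bigl[k+u^2\Bigl(\frac1k-1\Bigr)\Bigr].
\end{equation}
Indeed, $W=\Psi=1$ for $u\ge1$, while $W=(2u-u^2-u^2e^{-x})/(1-u^2e^{-x})$ for $u<1$. In Case II, $e^sW(s)$ extends to a positive continuous function of $(x,s)\in[0,X]\times[0,\infty]$. At $s=0$ this follows from $0\le1-W(s)\le\tanh(s/2)$, and at $s=\infty$ the limit is $2e^{x/2}$. Consequently, in Case II, for some $c>0$,
\begin{equation}\label{eq:cont}
W(s)\ge ce^{-s},\qquad\text{and}\qquad W(s')\sim W(s)\ \text{ whenever }s'-s\to0.
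\end{equation}

\subsection{The Initial Run of Zeros}

For $M\ge1$, call $t_1,\dots,t_{M+1}\in(-\infty,\infty]$ an \emph{$M$-admissible} sequence if $t_n\ge s_{n-2}$ for $n\ge2$. With $F_h(\infty)=1$, associate with it
\begin{equation*}
A=\prod_nF_0(t_n),\qquad B=\prod_nF_1(t_n),\qquad \pi_{h,n}=G_h(t_n)\prod_{j<n}F_h(t_j).
\end{equation*}
In a cascade with arbitrary beliefs, the threshold of agent $n$ after $n-1$ zeros is $t_n=T^{n-1}(y_n)$. It is at least $s_{n-2}$ for $n\ge2$, because $T$ is positive and nondecreasing. Setting $t_n=\infty$ for $n>N$ thus gives an $M$-admissible sequence for every $M\ge N$. Here $A$ and $B$ are the probabilities of the all-zero history under the two hypotheses, and $\pi_{h,n}$ is the $\Prob_h$-probability of the history $g_n=0^{n-1}1$. Therefore
\begin{equation}\label{eq:decomp}
R_N=w_1B+\sum_{n\le N}\bigl(w_0\pi_{0,n}a_{g_n}+w_1\pi_{1,n}b_{g_n}\bigr).
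\end{equation}
\emph{Deleting} a threshold means replacing it by $\infty$, which preserves admissibility.

\begin{lemma}\label{lem:delete}
Given a finite sequence of thresholds and $u_0,u_1\ge0$, some thresholds can be deleted so that the resulting products $A',B'$ satisfy
\begin{equation*}
\sum_n(u_1\pi_{1,n}-u_0\pi_{0,n})_+\le u_1(1-B')-u_0(1-A').
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We use induction on the length, the empty sequence being trivial. Apply the induction hypothesis to $t_2,t_3,\dots$ with weights $u_hF_h(t_1)$. It gives products $A'',B''$ such that the sum over $n\ge2$ is at most
\begin{equation*}
\Gamma=u_1F_1(t_1)(1-B'')-u_0F_0(t_1)(1-A'').
\end{equation*}
In particular $\Gamma\ge0$. If $u_1G_1(t_1)\ge u_0G_0(t_1)$, keep $t_1$; the right side of the claim is then the first term of the sum plus $\Gamma$. Otherwise the first term vanishes, and we delete $t_1$. Since $F_0\ge F_1$, we have $u_1(1-B'')-u_0(1-A'')\ge\Gamma/F_1(t_1)\ge\Gamma$.
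\end{IEEEproof}

\begin{lemma}\label{lem:tradeoff}
For an $M$-admissible sequence, define $v\in(0,s_M]$ by $A=(1-e^{-v})/(1-\eps_M)$. If $v\ge s_1$, then
\begin{equation*}
B\ge A\,\eps_M\exp\Bigl(v-\frac7{\eta((v/2-s_1)_+)}\Bigr).
\end{equation*}
If $t_1=\infty$, then $B\ge A\eps_M$ for every value of $v$.
\end{lemma}

\begin{IEEEproof}
If $t_1=\infty$, then $\log(A/B)=\sum_{n\ge2}D(t_n)\le\sum_{j<M}D(s_j)=s_M$, which is the second claim.

For the first, let $J$ be the largest index with $s_J+\rho(s_J)\le v$. It exists because $\rho(0)=s_1$, and $J<M$ because $\rho>0$. Put $\mu=e^{s_{J+1}}>1$ and
\begin{equation*}
\psi(t)=\mu\log F_0(t)-\log F_1(t)=D(t)+(\mu-1)\log F_0(t).
\end{equation*}
Then $\psi'(t)=(f_0(t)/F_0(t))(\mu-e^{T(t)})$, so $\psi$ is nondecreasing up to $s_J$ and nonincreasing afterwards. Thus $\psi(t_n)\le\psi(s_J)\le D(s_J)$ for $n\le J+1$, and $\psi(t_n)\le\psi(s_{n-2})$ for $n\ge J+2$. With $A_J=\prod_{j=J}^{M-1}F_0(s_j)$, summation gives
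\begin{equation*}
\log\frac AB+(\mu-1)\log A\le(J+1)D(s_J)+s_M-s_J+(\mu-1)\log A_J.
\end{equation*}
By \eqref{eq:run} and the choice of $J$, we have $A_J\le A$. Hence $\log(A/B)\le s_M-s_J+4/\eta(s_J/2)$ by \eqref{eq:small}. The maximality of $J$ gives
\begin{equation*}
v-s_J<D(s_J)+\rho(s_{J+1})\le\min\{2s_1,\,3/\eta(s_J)\}.
\end{equation*}
Therefore $\log(A/B)\le s_M-v+7/\eta(s_J/2)$ and $s_J/2\ge(v/2-s_1)_+$.
\end{IEEEproof}

\subsection{Lower Bound in Case I}

Let $M\ge N$ be least with $s_M\ge x/3+1$. Either $M=N$ or $s_N\le s_M\le x/2$, so $W(s_M)=W(s_N)$. Put $\eps=\eps_M$ and $u=\eps e^{x/2}$. Lem.~\ref{lem:sandwich} gives $a_{g_n}\ge\eps(1-b_{g_n})$, so the $n$th summand in \eqref{eq:decomp} is at least $\min(\eps e^x\pi_{0,n},\pi_{1,n})$. By Lem.~\ref{lem:delete},
\begin{equation*}
R_N\ge1-\sum_n(\pi_{1,n}-\eps e^x\pi_{0,n})_+\ge B'+\eps e^x(1-A')
\end{equation*}
for the products $A',B'$ of some $M$-admissible sequence. Let $v$ be its parameter in Lem.~\ref{lem:tradeoff}, so that $1-A'\ge e^{-v}-\eps$.

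If $v<x/3$, then $1-A'\ge e^{-x/3}/2$, and $R_N\ge ue^{x/6}/2\ge2u\ge\Psi(u)$. If $v\ge x/3$, then $A'=1-o(1)$ and $v/2-s_1\ge x/8$. Lem.~\ref{lem:tradeoff} gives $B'\ge(1-o(1))k$, where $k=\eps e^v\in(0,1]$. Hence
\begin{equation*}
R_N\ge(1-o(1))k+u^2(1/k-1)\ge(1-o(1))\Psi(u).
\end{equation*}
In both cases \eqref{eq:Psi} gives the required bound.

\subsection{Lower Bound in Case II}

Put $\delta=1/\eta(0)$, so that $s_1\le\delta\le\sqrt\delta\to0$. Let $M$ be least with $s_M\ge s_N+\sqrt\delta$, and put $s=s_M$, $\eps=e^{-s}$, and $\beta=\eps/(1+\eps)$. By \eqref{eq:cont}, $W(s)\sim W(s_N)$.

Let $a,b$ be the final error probabilities given $\wh H_1=0$. We claim that
\begin{equation}\label{eq:claim}
w_0a+w_1b\ge(1-o(1))W(s)
\end{equation}
uniformly over all positive weights $w_0,w_1$, in either order. Reflection then gives the same bound given $\wh H_1=1$. By \eqref{eq:overlap} and $\kappa\le\delta$, this proves the lower bound. Conditioning on $\wh H_1=0$ amounts to taking $t_1=\infty$ in \eqref{eq:decomp}.

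Suppose first that $w_0\ge w_1$, and write $U_n=w_0\pi_{0,n}$ and $V_n=w_1\pi_{1,n}$. Let $E$ be the set of $n\in\{2,\dots,N\}$ with $t_n+\rho(t_n)>s$. Such $n$ have $t_n>s-s_1\ge s_N$, so \eqref{eq:tail} and \eqref{eq:small} give
\begin{equation}\label{eq:E}
\sum_{n\in E}G_1(t_n)\le\frac{ND(s_N)}{1-e^{-s}}\le\frac{4\delta}{1-e^{-\sqrt\delta}}\to0.
\end{equation}
For the other $n\in\{2,\dots,N\}$, we have $U_n/V_n\ge G_0(t_n)/G_1(t_n)\ge\eps$. By Lem.~\ref{lem:sandwich}, the point $(a_{g_n},b_{g_n})$ satisfies $a_{g_n}+\eps b_{g_n}\ge\eps$ and $\eps a_{g_n}+b_{g_n}\ge\eps$. It therefore lies in the polygon with vertices $(0,1)$, $(\beta,\beta)$, $(1,0)$, and $(1,1)$. Since $U_n\ge\eps V_n$ is equivalent to $U_n\ge\beta(U_n+V_n)$,
\begin{equation*}
U_na_{g_n}+V_nb_{g_n}\ge\min\{V_n,\beta(U_n+V_n)\}=V_n-\bigl((1-\beta)V_n-\beta U_n\bigr)_+.
\end{equation*}

Discard the terms $n\in E$ from \eqref{eq:decomp}, and delete the thresholds in $E$. The deletion multiplies $B$, and each $U_n$ and $V_n$ with $n\notin E$, by at most $\prod_{j\in E}F_1(t_j)^{-1}$, which is $1+o(1)$ by \eqref{eq:E}. Marking the new quantities with tildes and then applying Lem.~\ref{lem:delete}, we get
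\begin{align*}
w_0a+w_1b&\ge(1-o(1))\Bigl[w_1-\sum_n\bigl((1-\beta)\tilde V_n-\beta\tilde U_n\bigr)_+\Bigr]\\
&\ge(1-o(1))\bigl[w_0\beta(1-A')+w_1\bigl(\beta+(1-\beta)B'\bigr)\bigr]
\end{align*}
for an $M$-admissible sequence with $t_1=\infty$. Let $v$ be its parameter. Lem.~\ref{lem:tradeoff} gives $B'\ge A'\eps e^{v-7\delta}$; when $v<s_1\le\delta$, this follows from its second claim. Direct substitution shows that
\begin{equation*}
\beta(1-A')=\alpha_s(v),\qquad \beta+(1-\beta)A'\eps e^v=\alpha_s(-v).
\end{equation*}
The definition of $W$ now gives \eqref{eq:claim} for $w_0\ge w_1$.

Suppose next that $w_0<w_1$. The case of equal weights gives $a+b\ge(1-o(1))2\beta$, and Lem.~\ref{lem:sandwich} gives $\eps a+b\ge\eps=(1+\eps)\beta$. If $w_0\le\eps w_1$, the second inequality yields $w_0a+w_1b\ge w_0\ge W(s)$. Otherwise $(w_0,w_1)$ is a nonnegative combination of $(1,1)$ and $(\eps,1)$, so $w_0a+w_1b\ge(1-o(1))\beta(w_0+w_1)$. As $\beta=\alpha_s(0)$, this proves \eqref{eq:claim}.

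\subsection{Upper Bound in Case I}

Give every agent the initial state $y=x/2$, so that $R_N(q^\circ)=e^{2y}a+b$ and $t_n=T^{n-1}(y)$. The state after $g_n$ is $-\rho(t_n)\in[-1/\eta(y),0)$. With $a_0(\cdot)=1$,
\begin{equation}\label{eq:first}
a=\sum_{n=1}^N\pi_{0,n}\,a_{N-n}(-\rho(t_n)),\qquad a_m(-\rho(t_n))\le C\eps_m.
\end{equation}
The inequality comes from part 1 of Lem.~\ref{lem:common}, and $C$ depends only on $\eta_0$.

We first show that
\begin{equation}\label{eq:sum}
\sum_{m<M}\eps_m\le3(M+1)\eps_M\qquad\text{whenever }s_M\ge2x/5.
\end{equation}
Let $k$ be least with $s_k\ge x/4$, and put $\theta=8/\eta(x/8)\le1/3$. For $k\le m<M$, \eqref{eq:slow} gives $\eps_m\le\eps_M((M+1)/(m+1))^\theta$, and these terms sum to at most $\frac32(M+1)\eps_M$. Also $s_M-s_k\ge s_M/3$, so \eqref{eq:slow} gives $k+1\le(M+1)e^{-(s_M-s_k)/\theta}\le(M+1)\eps_M$. This bounds the first $k$ terms and proves \eqref{eq:sum}.

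Suppose that $s_N\le y$, so that $W(s_N)=1$. Let $M\ge N$ be the largest index with $s_M\le y$; then $s_M\ge y-s_1$. Using $\pi_{0,n}\le G_0(y)\le D(s_M)/(e^y-1)$ in \eqref{eq:first}, together with \eqref{eq:sum} and \eqref{eq:small}, we obtain
\begin{equation*}
a\le\frac{12C\eps_M}{(e^y-1)\,\eta(s_M/2)}=o(e^{-2y}).
\end{equation*}
Hence $R_N(q^\circ)\le1+o(1)$.

Suppose now that $s_N>y$, so that $N\to\infty$ and $u=e^y\eps_N<1$. Part 2 of Lem.~\ref{lem:common} gives $b\le(1+e^y)r_N(y)\le(1+o(1))u$. Since $T^N(y)\le s_{2N}=s_N+o(1)$, \eqref{eq:run} gives
\begin{equation*}
\sum_n\pi_{0,n}=1-A\le e^{-y}(1-u+o(1)).
\end{equation*}
Fix $\gamma\in(0,1/2)$ and put $M=\lceil\gamma N\rceil$. By \eqref{eq:slow}, $s_N-s_M$ is bounded. Thus $s_M\ge2x/5$, and a second use of \eqref{eq:slow} gives $s_N-s_M\to0$.

For $N-n\ge M$, part 3 of Lem.~\ref{lem:common} gives $a_{N-n}(-\rho(t_n))\le(1+o(1))\eps_N$. This is uniform in $n$, because the lemma holds along every sequence. For $N-n<M$ we have $n>N/2$, and $\pi_{0,n}\le2(1-A)/N$ because $\pi_{0,n}$ is nonincreasing in $n$. By \eqref{eq:sum}, these terms contribute at most $(6C\gamma+o(1))(1-A)\eps_N$ to \eqref{eq:first}. Altogether,
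\begin{equation*}
R_N(q^\circ)\le u(1-u)+u+(6C\gamma+o(1))u\le(1+6C\gamma+o(1))\Psi(u).
\end{equation*}
Since $\gamma$ is arbitrary, \eqref{eq:Psi} gives the required bound.

\subsection{Upper Bound in Case II}

Again let $y=x/2$. If $s_N\ge y$ and $s_N$ is bounded away from zero, apply part 3 of Lem.~\ref{lem:common} at $y$ and at $-y$. It gives $R_N(q^\circ)=W(s_N)+o(\eps_N)$, which suffices by \eqref{eq:cont}.

Otherwise we may pass to a subsequence on which $y$ converges and either $s_N<y$, or $y\le s_N\to0$. On it, $W(s_N)\to1$. If $y\to0$, then
\begin{equation*}
R_N(q^\circ)\le e^y(1+e^y)r_N(y)\le e^y(1+e^y)/2\to1.
\end{equation*}
If $y$ has a positive limit, then $s_N<y$, and \eqref{eq:tail} and \eqref{eq:small} give $a\le NG_0(y)\le ND(s_N)/(e^y-1)\to0$. So $R_N(q^\circ)\le e^{2y}a+1\to1$. This completes the proof of Thm.~\ref{thm:main}.

\end{document}
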